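\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Projected Gradient Descent with GAN Priors:\\
A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah and Hegde showed that projected gradient descent recovers a signal in the
range of a generative network at a linear rate, up to an error governed by the
slack $\delta$ in a restricted eigenvalue condition. We give a short proof of
their theorem. Its two hypotheses say that one matrix is positive semidefinite
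and that its quadratic form is at most $\delta$ on every error vector.
Convergence then follows from the Cauchy--Schwarz inequality, with no analysis
of the loss function. The proof gives the same limiting error, a faster rate,
and an interval of step sizes twice as long. We also show by example that the
dependence on $\delta$, which the original statement suppresses, cannot be
removed.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose that an unknown signal $x^*\in\R^n$ is observed through
\begin{equation}\label{eq:lip}
y=Ax^*,\qquad A\in\R^{m\times n}.
\end{equation}
If $m<n$, recovery requires prior information. Bora et al.~\cite{bora}
proposed to take as the prior the range $\cS$ of a trained generator, such as
that of a generative adversarial network (GAN). Shah and Hegde~\cite{sh} then
studied projected gradient descent (PGD) onto $\cS$. Their convergence theorem
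\cite[Theorem~2.2]{sh} assumes a lower bound on $A$ along differences of points
of $\cS$, with constant $\gamma$ and additive slack $\delta$, and an upper
bound $\|A\|\le\rho$ with $\rho^2\le\gamma$. Our aim is to get from these
hypotheses to convergence as directly as possible.

\subsection{Our Contributions}

The proof in \cite{sh} follows the loss $\|y-Ax_t\|^2$ along the iterates
$x_t$. It expands the change in loss, expands the projection inequality, and
merges the two. It then uses the lower bound on one resulting term and the
upper bound on a remainder involving $x_{t+1}-x_t$. A further use of the lower
bound is needed to pass from the loss to the distance from $x^*$.

We read both hypotheses as statements about the single matrix
\[
B=\gamma I-A^TA .
\]
The upper bound says that $B$ is positive semidefinite. The lower bound says
that $\ip{e}{Be}\le\delta$ for every $e\in\cS-x^*$. Hence, in any inner product
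between two such vectors, \emph{$A^TA$ can be replaced by the scalar $\gamma$
at a cost of at most $\delta$}. Making this replacement in the projection
inequality proves the theorem. The loss, the remainder term and the conversion
back to distance are no longer needed. It was the remainder that limited the
step size to $1/\gamma$, so the admissible interval grows from
$(\frac1{2\gamma},\frac1\gamma)$ to $(\frac1{2\gamma},\frac3{2\gamma})$.

One point about the statement needs care. The theorem in \cite{sh} says that
$x_t$ converges to $x^*$, and its proof reaches this conclusion by dropping a
term proportional to $\delta$ as negligible. For $\delta>0$, exact convergence
is false (Example~\ref{ex:false}). We therefore keep the term. We prove exact
convergence for $\delta=0$, and for every $\delta>0$ convergence to the same
ball around $x^*$ that the original argument gives.

\subsection{Related Work}

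Earlier analyses of PGD on nonconvex sets are of two kinds. The first tracks the
loss. This approach was used for sparse vectors by Garg and
Khandekar~\cite{gk}, for unions of subspaces by Blumensath~\cite{blu}, and for
manifolds by Shah and Chandrasekaran~\cite{sc}. It is the approach of \cite{sh}
and of its extended version \cite{shah21}. Raj, Li and Bresler~\cite{raj}
pointed out that the hypotheses of \cite{sh} are very demanding for Gaussian
matrices, and obtained the same kind of loss bound from two-sided bounds on
$\cS-\cS$.

The second kind tracks the error $x_t-x^*$, as we do; see Oymak, Recht and
Soltanolkotabi~\cite{ors} and, for network priors, Jagatap and Hegde~\cite{jh}
and Peng, Jalali and Yuan~\cite{pjy}. The elementary facts \eqref{eq:grad} and
\eqref{eq:proj} below are standard in that literature, as is the factor $2$ in
the rate. The work there lies in bounding the bilinear form of $I-\eta A^TA$ on
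pairs of normalized errors, through concentration or near-isometry estimates
that are not among the hypotheses of \cite{sh}. The shortest argument of this
kind that we know is due to Traonmilin, Aujol and
Guennec~\cite[Theorem~2.1 and Lemma~3.6]{tag}. It assumes that
$I-\eta A^TA$ strictly contracts $\cS-\cS$. That assumption can fail under the
hypotheses of \cite{sh}, which for $\delta>0$ allow two points of $\cS$ to have
the same measurements. What we add is the use of $B$, which bounds the bilinear
form in one step from the hypotheses of \cite{sh} alone, slack included.

\section{Algorithm and Main Results}

\subsection{Setup}

Let $G:\R^k\to\R^n$ have range $\cS$, let $x^*\in\cS$, and let $y$ be given by
\eqref{eq:lip}. We write $\|\cdot\|$ for the Euclidean norm of a vector and the
operator norm of a matrix.

\subsection{Algorithm}

The algorithm PGD-GAN of \cite{sh}, with step size $\eta>0$, starts at $x_0=0$
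and repeats
\[
w_t=x_t+\eta A^T(y-Ax_t),\qquad x_{t+1}=\mathcal P_G(w_t).
\]
Here $\mathcal P_G(w)$ is a point of $\cS$ nearest to $w$. As in the analysis
of \cite{sh}, such a point is taken to exist and to be computed exactly. Ties
may be broken arbitrarily. Thus $x_t\in\cS$ for $t\ge1$, although $x_0$ need
not lie in $\cS$. We put $e_t=x_t-x^*$.

\subsection{Gradient Descent Update}

Since $y=Ax^*$, the first step reads
\begin{equation}\label{eq:grad}
w_t-x^*=(I-\eta A^TA)\,e_t .
\end{equation}

\subsection{Projection Step}

Since $x^*\in\cS$, we have $\|x_{t+1}-w_t\|\le\|x^*-w_t\|$. Writing
$x_{t+1}-w_t=e_{t+1}-(w_t-x^*)$ and squaring gives
\begin{equation}\label{eq:proj}
\|e_{t+1}\|^2\le2\ip{e_{t+1}}{w_t-x^*}.
\end{equation}

\subsection{Analysis}

We use the set-restricted eigenvalue condition of \cite{bora}, in the squared
form adopted in \cite{sh}.

\begin{definition}
Let $\gamma>0$ and $\delta\ge0$. The matrix $A$ satisfies
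S-REC$(\cS,\gamma,\delta)$ if $\|Av\|^2\ge\gamma\|v\|^2-\delta$ for every
$v\in\cS-\cS$.
\end{definition}

The theorem below holds for any generator and any distribution of $A$. In
particular, it covers the differentiable generators and Gaussian matrices
of~\cite{sh}.

\begin{theorem}\label{thm:main}
Suppose that $A$ satisfies S-REC$(\cS,\gamma,\delta)$ with probability at least
$1-p$, and $\|A\|\le\rho$ with probability at least $1-q$, where
$\rho^2\le\gamma$. Let $\frac1{2\gamma}<\eta<\frac3{2\gamma}$, and set
\[
\theta=2\,|1-\eta\gamma|<1,\qquad R=\sqrt{\frac{2\eta\delta}{1-\theta}} .
\]
Then, with probability at least $1-p-q$, the iterates of PGD-GAN satisfy
\begin{equation}\label{eq:main}
\|x_t-x^*\|\le\theta^{\,t-1}\|x_1-x^*\|+R
\qquad\text{for all }x^*\in\cS\text{ and }t\ge1,
\end{equation}
where $\theta^0=1$. In particular, if $\delta=0$ then $x_t\to x^*$ at a linear
rate.
\end{theorem}

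\begin{proof}
With probability at least $1-p-q$, both conditions on $A$ hold. Then
$B=\gamma I-A^TA$ is positive semidefinite, and the S-REC says that
$\ip{e_t}{Be_t}\le\delta$ for every $t\ge1$. By the Cauchy--Schwarz inequality
for $B$, also $\ip{e_{t+1}}{Be_t}\le\delta$. So \eqref{eq:grad} and
\eqref{eq:proj} give
\[
\|e_{t+1}\|^2
\;\le\;2\ip{e_{t+1}}{(1-\eta\gamma)e_t+\eta Be_t}
\;\le\;\theta\,\|e_{t+1}\|\,\|e_t\|+2\eta\delta ,
\]
and the last term is $(1-\theta)R^2$. Either $\|e_{t+1}\|\le R$, or division by
$\|e_{t+1}\|>R$ yields $\|e_{t+1}\|\le\theta\|e_t\|+(1-\theta)R$. In both cases
\eqref{eq:main} passes from $t$ to $t+1$, and it is trivial for $t=1$.
\end{proof}

The two remarks that follow compare this result with \cite{sh}. Neither is
needed for the proof.

\begin{remark}[Constants]
Let $\psi(x)=\|y-Ax\|^2$ and $\alpha=\frac1{\eta\gamma}-1$. For
$\frac12<\eta\gamma<1$, the inequality reached in \cite{sh} before $\delta$ is
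dropped is
\begin{equation}\label{eq:loss}
\psi(x_{t+1})\le\alpha\,\psi(x_t)+\frac{\delta}{\eta\gamma}.
\end{equation}
Together with $\gamma\|e_t\|^2\le\psi(x_t)+\delta$, it gives the rate
$\sqrt\alpha$ for $\|e_t\|$ and the limiting bound
\[
\limsup_{t\to\infty}\|e_t\|^2
\le\frac1\gamma\Big(\frac{\delta}{2\eta\gamma-1}+\delta\Big)
=\frac{2\eta\delta}{2\eta\gamma-1}=R^2 .
\]
Theorem~\ref{thm:main} thus has the same radius. Its rate is strictly better,
because $\theta^2=4\eta\gamma(1-\eta\gamma)\,\alpha<\alpha$. Moreover,
$\|I-\eta A^TA\|\le1$ for all step sizes in the theorem, so \eqref{eq:grad} and
\eqref{eq:proj} give $\|e_1\|\le2\|x^*\|$. For fixed $\theta$, the error is
therefore at most $R+\varepsilon$ after $O(\log(2+\|x^*\|/\varepsilon))$
iterations.
\end{remark}

\begin{remark}[The loss recursion]\label{rem:loss}
Inequality \eqref{eq:loss} can itself be read off from \eqref{eq:grad} and
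\eqref{eq:proj}, by a condensed form of the computation in \cite{sh}. If
$\eta\rho^2\le1$, then $M=I-\eta A^TA$ is positive semidefinite, so
\[
\|e_{t+1}\|^2\le2\ip{e_{t+1}}{Me_t}\le\ip{e_{t+1}}{Me_{t+1}}+\ip{e_t}{Me_t}.
\]
As $\ip{e_t}{Me_t}=\|e_t\|^2-\eta\psi(x_t)$, this says that
$\eta\psi(x_{t+1})+\eta\psi(x_t)\le\|e_t\|^2$. For $t\ge1$ the right side is at
most $(\psi(x_t)+\delta)/\gamma$, which gives \eqref{eq:loss}. Positivity of
$M$ was used only on $x_{t+1}-x_t$. So here it suffices to have
$\eta\|Av\|^2\le\|v\|^2$ on $\cS-\cS$, which is the weaker upper bound
of~\cite{raj}.
\end{remark}

\section{Models and Examples}

Two generators with $k=1$ and $n=2$, each tracing a circle, show that the term
$R$ in \eqref{eq:main} is necessary.

\begin{example}[Exact convergence fails for every $\delta>0$]\label{ex:false}
Fix $\delta>0$ and $0<q<1$. Let $m=1$ and $A=a^T$ with $a\sim N(0,I_2)$. Choose
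$\rho$ so that $\Pr(\|a\|\le\rho)=1-q$, and put $\gamma=\rho^2$. Let
$G(z)=r(\cos z,\sin z)$, where $r>0$ and $4\gamma r^2=\delta$. Then
$\gamma\|v\|^2-\delta\le0$ on $\cS-\cS$, so the S-REC always holds. All
hypotheses of \cite[Theorem~2.2]{sh} are met, with $p=0$.

Fix any $x^*\in\cS$ and $\eta>0$. Write $u=a/\|a\|$, $c=\ip{u}{x^*}$ and
$\lambda=\eta\|a\|^2$. If $x_t=bu$ with $b\in\{0,r,-r\}$, then
\[
w_t=\big(b+\lambda(c-b)\big)u .
\]
Almost surely $0<|c|<r$. Since $\lambda$ has a density and is independent of
$u$, all three possible coefficients of $u$ are almost surely nonzero. By
induction, $x_t\in\{ru,-ru\}$ for every $t\ge1$, and neither point is $x^*$.
Thus $x_t\to x^*$ with probability $0$, although $1-p-q>0$.
\end{example}

\begin{example}[The radius is sharp]
Let $\frac12<\eta\gamma\le1$, $G(z)=\frac12(1+\cos z,\sin z)$ and $x^*=(1,0)$,
so that $\cS$ is the circle with diameter $[0,x^*]$. Take the deterministic
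matrix $A=\rho I$ with $0<\rho^2<\frac1{2\eta}$. Then $\rho^2<\gamma$, and the
S-REC holds with $\delta=\gamma-\rho^2$. The point $w_0=\eta\rho^2x^*$ lies
strictly between $0$ and the center of the circle, so its unique nearest point
in $\cS$ is $0$. Hence $x_t=0$ and $\|e_t\|=1$ for all $t$. On the other hand,
\[
R^2=\frac{2\eta\gamma-2\eta\rho^2}{2\eta\gamma-1}\longrightarrow1
\qquad\text{as }\rho^2\uparrow\frac1{2\eta}.
\]
For these step sizes, $R$ in Theorem~\ref{thm:main} therefore cannot be
replaced by any smaller constant multiple of $R$.
\end{example}

Finally, it matters that the proof handles $\delta>0$. When $\delta=0$, the two
hypotheses force $\|Av\|^2=\gamma\|v\|^2$ for all $v\in\cS-\cS$. For a Gaussian
matrix this has probability zero unless $\cS$ is a single point. This
restrictiveness comes from the hypothesis $\rho^2\le\gamma$ of \cite{sh}, which
Theorem~\ref{thm:main} retains and Remark~\ref{rem:loss} relaxes.

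\end{document}
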